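# When Does $p$-Conductance Learning Collapse to One Class? A Phase Transition at $p=2d/(d+1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** $p$-conductance learning classifies a node by comparing a minimal-energy potential with its mean. We ask for which $p$ this rule still predicts two classes when the labels are fixed and the graph grows. On random geometric graphs with $n$ nodes in dimension $d$, at any bandwidth $\varepsilon$ above the connectivity scale, it always does for $p\ge2$. For $1<p<2$ and generic labels, it collapses to one class exactly when $n^{2-p}\varepsilon^p\to\infty$, subject to a mild restriction at $p=2d/(d+1)$. Diffusing the labels over a mesoscopic distance prevents the collapse for $p>2d/(d+1)$ and fails to prevent it for $p<2d/(d+1)$. We find the order of the size of the smaller predicted class and determine which class prevails.

**Keywords:** semi-supervised learning, $p$-conductance, Poisson learning, random geometric graphs, phase transition

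**MSC2020:** 68Q87, 05C80, 35J92

## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a large data set by minimizing an energy on a similarity graph. When labels are scarce, the minimizer can degenerate. Laplace learning [2] becomes constant away from the labeled nodes [3]. On random geometric graphs in dimension $d$, $p$-Laplace learning does the same for $p\le d$ [4]. Slepčev and Thorpe [5] showed that for $p>d$ the outcome depends on whether $n\varepsilon^p$ tends to $0$ or to $\infty$.

Poisson learning [6] avoids this flattening by treating labels as sources. Its authors also formulated an $\ell^p$ version, and traced much of the failure of Laplace learning to a constant shift. For $p=2$, Bungert, Calder, Mihailescu, Houssou and Yuan [7] proved convergence rates to a continuum equation for bandwidths larger than roughly $(\log n/n)^{1/(3d)}$.

Robertson, Holtz, Wan, Mishne and Cloninger [1] encode two classes by probability measures $\mu,\nu$ and solve
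$$
\mathcal C_p(\mu,\nu)=\min_{\phi^T(\mu-\nu)=1}\Big(\sum_{\{x,y\}\in E}w_{xy}|\phi_x-\phi_y|^p\Big)^{1/p}.
$$
For robustness, they may first diffuse the labels with the heat kernel $e^{-tL}$. The program leaves an additive constant free, so they subtract the mean of the minimizer and predict by sign. Their experiments at low label rates show good accuracy for $p=2$ and very poor accuracy for $p=1$.

We ask where between these exponents the mean stops being a usable threshold, and whether diffusion moves that point. To our knowledge this question has not been studied.

### 1.1 Contributions

The answer involves
$$
p_c=\frac{2d}{d+1},\qquad \lambda_n=n^{2-p}\varepsilon^p .
$$
Two effects can drive the mean to infinity. The labeled nodes carry spikes, which contribute order $\lambda_n^{1/(p-1)}$. Around each label the potential also has a singularity of order $|x|^{-(d-p)/(p-1)}$, which is integrable only for $p>p_c$. Diffusion removes the spikes but only truncates the singularity.

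- In Section 2.1 we find the sharp condition for collapse with point labels, the order of the smaller class, and the degree above which that class is empty (Theorem 2.1).
- In Section 2.2 we show that the transition for diffused labels occurs at $p_c$ (Theorem 2.5). Since $p_c\uparrow2$ as $d\to\infty$, the smallest exponent that works in every dimension is $p=2$.
- In Section 3 we give two-sided tail bounds for the potential and asymptotics for its mean. They show that for $p>1$ the potential does not flatten, in contrast with [3, 4, 5]. The collapse comes from the threshold.

All results hold down to the connectivity scale. The truncation and rearrangement arguments adapt those of Talenti [8] and of Bénilan et al. [9] for elliptic equations, where $p_c$ is the familiar integrability threshold. We also use Nash's method [10] and discrete-to-continuum techniques from [11, 12].

## 2 Theoretical analysis of mean centering

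Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and let $\rho$ be a positive continuous probability density on $\overline\Omega$. Fix a set $Z=\{z_1,\dots,z_m\}\subset\Omega$ of labeled points. The node set $V$ consists of $Z$ and the first $n-m$ terms of an i.i.d. sequence with density $\rho$.

The weights are $w_{xy}=\eta(|x-y|/\varepsilon)$ for $x\ne y$. Here $\eta$ is bounded, nonincreasing, positive on $[0,1)$ and zero on $(1,\infty)$. We write $L$ for the unnormalized Laplacian and assume
$$
\varepsilon=\varepsilon_n\to0,\qquad D:=n\varepsilon^d\gg\log n .
$$
Let $\mu,\nu$ be fixed probability measures with disjoint supports and $\mu-\nu=\sum_i a_i\delta_{z_i}$, where every $a_i\ne0$. Put
$$
\rho_i=\rho(z_i),\qquad \kappa=\frac{d-p}{p-1},\qquad
\Sigma(\alpha)=\sum_{i=1}^m\operatorname{sgn}(a_i)\,|a_i|^{1/(p-1)}\rho_i^{-\alpha}.
$$
Note that $p>p_c$ if and only if $\kappa<d$.

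Let $\phi^*$ be the mean-centered minimizer of $\mathcal C_p(e^{-tL}\mu,e^{-tL}\nu)$. A node is assigned to $\mu$ if $\phi^*>0$ there and to $\nu$ if $\phi^*<0$, with ties broken arbitrarily. The **minority fraction** $\mathfrak m_n$ is the number of unlabeled nodes in the smaller predicted class, divided by $n$. The rule **collapses** if $\mathfrak m_n\to0$.

Unless stated otherwise, assertions hold almost surely for all large $n$. Constants, including those implicit in $\asymp$, depend only on $\Omega,\rho,\eta,p,\mu,\nu$. Proofs are in Appendix A.

### 2.1 Point labels

**Theorem 2.1 (Collapse with point labels).** *Let $t=0$.*

*(a) If $2\le p<\infty$, then $\mathfrak m_n\asymp1$.*

*(b) Let $1<p<2$ and $\Sigma:=\Sigma(\frac1{p-1})\neq0$. If $p=p_c$ and $d\ge4$, assume also that $D\gg(\log n)^{(d-1)/2}$. Then there are $c,C>0$ such that*
$$
\mathfrak m_n\asymp\min\big\{1,\lambda_n^{-d/(d-p)}\big\}\quad\text{if }D\le cn^{p-1},
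\qquad\quad
\mathfrak m_n=0\quad\text{if }D\ge Cn^{p-1}.
$$
*The rule collapses if and only if $\lambda_n\to\infty$. The prevailing class is then $\nu$ if $\Sigma>0$ and $\mu$ if $\Sigma<0$.*

Since $\lambda_n^{1/(p-1)}=D^{(2-p)/(p-1)}\varepsilon^{d-\kappa}$, no bandwidth avoids collapse when $p<p_c$. When $p_c<p<2$, collapse occurs exactly for $\varepsilon\gg n^{-(2-p)/p}$.

*Remark 2.2 (Which class prevails).* With one label per class, the class whose label lies at the higher density prevails. With constant density and equal weights within each class, the class with more labels prevails. The condition $\Sigma\ne0$ holds almost surely if the label positions are independent and the values $\rho_i$ have atomless laws.

Even exact symmetry does not protect small exponents.

**Proposition 2.3 (Balanced labels).** *Let $t=0$, let $\rho$ be constant, and let all $|a_i|$ be equal. If $1<p<\min\{p_c,5/3\}$, then $\mathfrak m_n\to0$ in probability, and each class prevails with probability tending to $1/2$.*

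At $p=1$, no choice of threshold helps.

**Proposition 2.4 (The measure mincut).** *Every minimizer of $\mathcal C_1(\mu,\nu)$ is constant on $V\setminus Z$.*

### 2.2 Diffused labels

In time $t$ the labels spread over a distance of order $R=\varepsilon\sqrt{tD}$. We say that they are **diffused** if $t=t_n$ satisfies
$$
\varepsilon\sqrt{\log n}\ll R\ll1 .
$$

**Theorem 2.5 (Collapse with diffused labels).** *Suppose the labels are diffused.*

*(a) If $p_c<p<\infty$, then $\mathfrak m_n\asymp1$.*

*(b) Let $1<p<p_c$ and $\alpha=\frac{3-p}{p-1}+\frac{\kappa-d}{2}$. If $\Sigma(\alpha)\ne0$, then*
$$
\mathfrak m_n\asymp R^{\,d(d+1)(p_c-p)/(d-p)}\longrightarrow0 .
$$
*The prevailing class is $\nu$ if $\Sigma(\alpha)>0$ and $\mu$ if $\Sigma(\alpha)<0$.*

As $\alpha>0$, Remark 2.2 applies here too. At $p=p_c$ our estimates give only $\mathfrak m_n\ge c/\log(1/R)$, and we do not decide whether the rule collapses.

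## 3 Level sets and means of potentials

This section states the estimates behind the theorems. They are proved in Appendix B.

For $S\subset V$ and $f,b:V\to\mathbb R$, write
$$
|S|=\frac{\#S}{n},\qquad \bar f=\frac1n\sum_xf(x),\qquad \|f\|_p^p=\frac1n\sum_x|f(x)|^p,\qquad \langle b,f\rangle=\sum_xb(x)f(x),
$$
and $b(S)=\langle b,\mathbf 1_S\rangle$. On ordered pairs of nodes define
$$
\omega(x,y)=\frac{w_{xy}}{nD},\qquad \nabla_nf(x,y)=\frac{f(y)-f(x)}{\varepsilon},\qquad \mathcal E_p(f)=\int|\nabla_nf|^p\,d\omega .
$$
Let $q=p/(p-1)$, $\sigma_0=\int\eta(|h|)\,dh$ and $\sigma_p=\int\eta(|h|)|h_1|^p\,dh$.

A **source** is a function $b$ with $b(V)=0$ and $\sum|b|\le2$. Its **potential** $u$ minimizes $\frac1p\mathcal E_p(f)-\langle b,f\rangle$. Equivalently,
$$
\int|\nabla_nu|^{p-2}\nabla_nu\,\nabla_nf\,d\omega=\langle b,f\rangle\qquad\text{for all }f.\tag{1}
$$
Let $u^\downarrow(j)$ be the $(j+1)$-st largest value of $u$. We fix the additive constant by $u^\downarrow(\lfloor n/2\rfloor)=0$, so that $0$ is a median. For $b=e^{-tL}(\mu-\nu)$, Lagrange multipliers show that $\phi^*$ is a positive multiple of $u-\bar u$.

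### 3.1 Estimates for general sources and for the heat kernel

Put $F(j)=\max_{\#S\le j}|b(S)|\le1$.

**Proposition 3.1 (Level sets).** *Let $1<p<\infty$. There is an integer $j_0\asymp D$ such that the following hold for every source.*

*(a) If $j_0\le j\le j'\le\min\{2j,n/2\}$, then*
$$u^\downarrow(j)-u^\downarrow(j')\le C(j/n)^{-\kappa/d}F(j')^{1/(p-1)}.$$

*(b) For every node $x$,*
$$u(x)\le u^\downarrow(j_0)+C\big(n\varepsilon^p(|b(x)|+F(j_0)/D)\big)^{1/(p-1)}.$$

*(c) If $|\{u>k\}|\le1/4$, then*
$$\int_{\max(u(x),u(y))>k}|\nabla_nu|^{p-1}d\omega\le C\big(\varepsilon+|\{u>k\}|^{1/d}\big).$$

These statements are unchanged by adding a constant to $u$, and they also apply to $-u$.

**Proposition 3.2 (Heat kernel).** *For diffused labels, $h_i=e^{-tL}\delta_{z_i}$ satisfies $h_i\le C/(nR^d)$. Its image under $x\mapsto(x-z_i)/R$ converges weakly to the centered Gaussian density $g_i$ with covariance $\sigma_2\rho_iI$.*

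### 3.2 Tails and means

From now on $b=e^{-tL}(\mu-\nu)$. Set $(\ell,V')=(\varepsilon,V\setminus Z)$ for point labels, and $(\ell,V')=(R,V)$ for diffused labels.

**Proposition 3.3 (Tails).** *Let $1<p<2$. Then $\max_{V'}|u|\le C\ell^{-\kappa}$, and*
$$
|\{x\in V':|u(x)|>k\}|\le Ck^{-d/\kappa}\quad\text{for }k>0,
$$
$$
\min\big\{|\{u>k\}|,\ |\{u<-k\}|\big\}\ge c(1+k)^{-d/\kappa}\quad\text{for }0\le k\le c\ell^{-\kappa}.
$$

**Proposition 3.4 (Means).** *Let $1<p<2$. Set $\beta=1$, $\log(1/\ell)$ or $\ell^{d-\kappa}$ according as $p>p_c$, $p=p_c$ or $p<p_c$.*

*(a) For point labels, with $\deg x=\sum_yw_{xy}$,*
$$
\bar u=\lambda_n^{1/(p-1)}\sum_i\operatorname{sgn}(a_i)\Big(\frac{|a_i|D}{2\deg z_i}\Big)^{1/(p-1)}+O(\beta).
$$

*(b) For diffused labels, $\bar u=O(\beta)$. If $p<p_c$, there is a constant $c_*>0$ such that*
$$\bar u=R^{d-\kappa}\big(c_*\Sigma(\alpha)+o(1)\big).$$

## 4 Conclusion

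Subtracting the mean is a consequential step of $p$-conductance learning. It preserves both classes for $p\ge2$, and for $p>p_c$ after diffusion. For $p<p_c$ and generic labels it loses a class, with or without diffusion. By Proposition 3.3, thresholding at a fixed quantile avoids this divergence, which supports the cardinality-constrained assignment of [1]. Our results concern class sizes and make no claim about accuracy.

The following cases remain open:

- the exponent $p=p_c$ for diffused labels, and for point labels on the sparsest graphs when $d\ge4$;
- diffusion lengths $0<R\lesssim\varepsilon\sqrt{\log n}$;
- configurations with $\Sigma=0$ beyond Proposition 2.3;
- growing numbers of labels, and more than two classes.

## A Proofs from Section 2

**Proof of Theorems 2.1 and 2.5 for $1<p<2$.** One predicted class lies in $\{|u|\ge|\bar u|\}$, while the sets $\{u>|\bar u|\}$ and $\{u<-|\bar u|\}$ lie in opposite classes. Also $|Z|=o(\varepsilon^d)$. Proposition 3.3 therefore gives
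$$
\mathfrak m_n\le C(1+|\bar u|)^{-d/\kappa}.\tag{2}
$$
It gives a matching lower bound when $|\bar u|\le c\ell^{-\kappa}$, and $\mathfrak m_n=0$ when $|\bar u|>C\ell^{-\kappa}$. If $\bar u\to+\infty$, then $\nu$ prevails. If $\bar u\to-\infty$, then $\mu$ prevails.

Consider point labels. Since $\deg z_i/D\to\sigma_0\rho_i$, Proposition 3.4(a) reads
$$
\bar u=\Lambda\big((2\sigma_0)^{-1/(p-1)}\Sigma+o(1)\big)+O(\beta),\qquad
\Lambda:=\lambda_n^{1/(p-1)}=D^{\frac{2-p}{p-1}}\varepsilon^{d-\kappa}.
$$
If $p>p_c$, then $\beta=1$. If $p<p_c$, then $\Lambda\gg\beta$. If $p=p_c$, then $\Lambda=D^{2/(d-1)}\gg\log n\ge\beta$, by hypothesis for $d\ge4$ and automatically for $d\le3$.

In every case $1+|\bar u|\asymp1+\Lambda$. Theorem 2.1(b) now follows from (2), because
$$
\Lambda^{-d/\kappa}=\lambda_n^{-d/(d-p)},\qquad \Lambda\varepsilon^\kappa=(D/n^{p-1})^{1/(p-1)}.
$$

For diffused labels, Proposition 3.4(b) gives $\bar u=O(1)$ if $p>p_c$. If $p<p_c$, it gives $|\bar u|\asymp R^{d-\kappa}\ll R^{-\kappa}$. Apply (2) and its matching lower bound, noting that $(\kappa-d)/\kappa=(d+1)(p_c-p)/(d-p)$. ∎

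**Proof of Theorems 2.1 and 2.5 for $p\ge2$.** Here $\kappa\le d-1$. Summing Proposition 3.1(a) dyadically gives $u^\downarrow(j)\le C(j/n)^{-(d-1)/d}$ for $j\ge j_0$. Propositions 3.1(b) and 3.2 give $u\le C\varepsilon^{1-d}$ on $V'$. The same bounds hold for $-u$.

For point labels, the nodes of $Z$ contribute $O(\varepsilon^{1-d}/n+\lambda_n^{1/(p-1)})=o(1)$ to $\|u\|_1$. Hence $u$, and therefore $u-\bar u$, is uniformly integrable for the normalized counting measures.

Fix a Lipschitz function $\psi$ equal to $1$ near $\operatorname{supp}\mu$ and $0$ near $\operatorname{supp}\nu$. Then $\langle b,\psi\rangle\to1$. Let $A=\{|u-\bar u|>\delta\}$. If $|A|\le1/4$, we test (1) with $\psi$. Proposition 3.1(c) controls the pairs meeting $A$, while (4) below and Hölder's inequality control the others:
$$
\tfrac12\le C\int|\nabla_nu|^{p-1}d\omega\le C\big(\varepsilon+|A|^{1/d}+\delta^{1/q}\big).
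$$
So $|A|\ge c$ for a small fixed $\delta$. The positive and negative parts of $u-\bar u$ have equal means, so both means are at least $c\delta/2$. By uniform integrability, both supports have measure bounded below. ∎

**Proof of Proposition 2.3.** Each $\deg z_i$ is a sum of $n-m$ bounded i.i.d. terms. These sums have a common mean and a common variance, both of order $D$, and their covariances are $o(D)$.

The central limit theorem and a first-order expansion show that $\sqrt D$ times the sum in Proposition 3.4(a) converges in law to a nondegenerate centered normal variable. The constant terms cancel because the two classes have equally many labels. Moreover,
$$
\Lambda D^{-1/2}/\beta=D^{\frac{2-p}{p-1}-\frac12}\to\infty\qquad\text{and}\qquad\beta\to\infty .
$$
Thus $|\bar u|\to\infty$ in probability, with an asymptotically fair sign. Apply (2). ∎

**Proof of Proposition 2.4.** Write $\operatorname{cut}(S)=\sum_{x\in S,\,y\notin S}w_{xy}$. Every $S$ satisfies $\operatorname{cut}(S)\ge\mathcal C_1\,b(S)$. By the coarea formula, equality holds for each superlevel set $S$ of a minimizer. Hence
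$$\operatorname{cut}(S)\le\mathcal C_1\le\deg z_1/|a_1|\le CD.$$

Let $T$ be the smaller of $S$ and its complement. Lemma B.1(b) with $p=1$ gives $\#T\le C(1+(\#T/D)^{1/d})$, so $\#T\le C$. All degrees are at least $cD$. Removing an unlabeled node from $T$ would therefore lower the cut without changing $b(S)$, which is impossible. So $T\subset Z$ for every superlevel set. ∎

## B Proofs from Section 3

### B.1 Background on random geometric graphs

Choose $\delta_n\ll\varepsilon$ with $n\delta_n^d\gg\log n$. The Voronoi cells of a maximal $\delta_n$-separated subset of $\Omega$ have diameter at most $2\delta_n$ and volume at least $c\delta_n^d$. By Chernoff's bound and the Borel–Cantelli lemma, each cell contains $(1+o(1))n\int_{\rm cell}\rho$ nodes, uniformly over the cells.

Dividing each cell evenly among its nodes gives a partition $\Omega=\bigcup_{x\in V}Q_x$ with
$$
Q_x\subset \overline B(x,2\delta_n),\qquad n\rho(x)\operatorname{vol}(Q_x)\to1\quad\text{uniformly}.\tag{3}
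$$
We extend functions on $V$ to $\Omega$ by making them constant on each $Q_x$.

By (3), every node has at least $cD$ neighbors within distance $\varepsilon/2$, and at most $CD$ neighbors in total. Also $\deg z_i/D\to\sigma_0\rho_i$. In particular, the pairs meeting a set $S$ have $\omega$-measure at most $C|S|$.

**Lemma B.1.** *Let $1\le p<\infty$ and $f:V\to\mathbb R$.*

*(a) There is $\tilde f\in W^{1,p}(\Omega)$ with $\|\nabla\tilde f\|_{L^p}^p+\varepsilon^{-p}\|f-\tilde f\|_{L^p}^p\le C\mathcal E_p(f)$.*

*(b) If $|\operatorname{supp}f|\le v\le1/2$, then $\|f\|_p^p\le C(v^{1/d}+\varepsilon)^p\mathcal E_p(f)$. In particular, the graph is connected.*

*Proof.* (a) Let $\tilde f(x)=\int_\Omega k(x,y)f(y)\,dy$, where $k(x,\cdot)$ is a smooth bump of radius $\varepsilon/4$ centered at $x$, normalized to have integral $1$ over $\Omega$. The cone condition gives $|k|+\varepsilon|\nabla_xk|\le C\varepsilon^{-d}$. Hence
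$$
|\nabla\tilde f(x)|+\varepsilon^{-1}|\tilde f(x)-f(x)|\le C\varepsilon^{-d-1}\int_{\Omega\cap B(x,\varepsilon/4)}|f(y)-f(x)|\,dy .
$$
Distinct nodes occurring here are joined with weight at least $\eta(1/2)$. Jensen's inequality and (3) finish the proof.

(b) First let $p=1$. By (a) and the Sobolev–Poincaré inequality, there is a constant $a$ with $\|\tilde f-a\|_{L^{d/(d-1)}}\le C\mathcal E_1(f)$. Integrating $|a|\le|\tilde f-a|+|\tilde f-f|$ over $\{f=0\}$ gives $|a|\le C\mathcal E_1(f)$. Now integrate $|f|\le|f-\tilde f|+|\tilde f-a|+|a|$ over the support.

For $p>1$, apply this to $|f|^p$ and use $\mathcal E_1(|f|^p)\le C\|f\|_p^{p-1}\mathcal E_p(f)^{1/p}$. ∎

Write $\mathcal E_p(f;B)$ for the energy of the pairs whose first node lies in $B$.

**Lemma B.2.** *Let $1<p<\infty$, $z\in\Omega$ and $\varepsilon\ll R\ll1$. Suppose that $f_n$ is uniformly bounded and $R^{p-d}\mathcal E_p(f_n)\le C$. Then along a subsequence $f_n(z+R\,\cdot)\to f$ in $L^p_{\rm loc}(\mathbb R^d)$, where $\nabla f\in L^p$, and for $M>1$*
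$$
\liminf R^{p-d}\mathcal E_p(f_n;B(z,MR))\ge\sigma_p\rho(z)^2\int_{B(0,M-1)}|\nabla f|^p .
$$
*For $\varphi\in C_c^\infty(\mathbb R^d)$ and $\varphi_n(x)=\varphi((x-z)/R)$, we have $R^{p-d}\mathcal E_p(\varphi_n)\to\sigma_p\rho(z)^2\int|\nabla\varphi|^p$. If $p=2$, then also*
$$
R^{2-d}\int\nabla_nf_n\nabla_n\varphi_n\,d\omega\to\sigma_2\rho(z)^2\int\nabla f\cdot\nabla\varphi .
$$

*Proof.* Compactness follows from Lemma B.1(a) and Rellich's theorem. Put
$$
\Delta_nf_n(y,h)=\frac R\varepsilon\big(f_n(z+Ry+\varepsilon h)-f_n(z+Ry)\big).
$$
By (3), the rescaled energy has the form $\iint K_n|\Delta_nf_n|^p\,dy\,dh$. The kernels $K_n$ are uniformly bounded, vanish for $|h|>2$, and converge almost everywhere to $\rho(z)^2\eta(|h|)$.

On compact subsets of $\mathbb R^d\times\{0<|h|<1\}$, they are eventually bounded below. There $\Delta_nf_n$ is bounded in $L^p$. Moving the difference onto a test function identifies its weak limit as $\nabla f\cdot h$. Weak lower semicontinuity gives the first inequality.

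Since $\delta_n\ll\varepsilon$, we have $\Delta_n\varphi_n\to\nabla\varphi\cdot h$ uniformly on compact sets. This gives the two limits. In the bilinear one, values of $h$ outside a large compact subset of $\{0<|h|<1\}$ are negligible by Cauchy–Schwarz, since their $K_n$-measure is small. ∎

### B.2 Proofs of the level set and heat kernel estimates

Test (1) with the truncation of $u$ to an interval $[k,k']$, and then with $\mathbf 1_{\{u>k\}}$. This gives
$$
\int_{u(x),u(y)\in[k,k']}|\nabla_nu|^p\,d\omega\le k'-k,
\qquad
\int_{\text{exactly one node in }\{u>k\}}|\nabla_nu|^{p-1}d\omega\le\varepsilon .\tag{4}
$$
The second bound also holds for the set $\{u\ge k\}$.

**Proof of Proposition 3.1.** Choose $j_0\asymp D$ so that every node has at least $2j_0$ neighbors within distance $\varepsilon/2$.

(a) Let $\Delta=u^\downarrow(j)-u^\downarrow(j')$ and $f=\min\{(u-u^\downarrow(j'))_+,\Delta\}$. This function is supported on at most $j'$ nodes and equals $\Delta$ on more than $j$ nodes. By (1), $\mathcal E_p(f)\le\langle b,f\rangle\le\Delta F(j')$. Lemma B.1(b) gives
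$$(j/n)\Delta^p\le C(j/n)^{p/d}\Delta F(j'),$$
which is the claim.

(b) Define the currents
$$
c_{xy}=\frac{2w_{xy}}{nD\varepsilon^p}|u(x)-u(y)|^{p-2}(u(x)-u(y)).
$$
Equation (1) says that $\sum_yc_{xy}=b(x)$. Let $k_0=u^\downarrow(j_0)$ and $S=\{u>k_0\}$. For $x\in S$, put $O(x)=\sum_{y\notin S}c_{xy}$. At least $j_0$ of the close neighbors of $x$ lie outside $S$, so
$$
O(x)\ge\frac{c\,(u(x)-k_0)^{p-1}}{n\varepsilon^p},\qquad \sum_{x\in S}O(x)=b(S)\le F(j_0).
$$
For $x,y\in S$ it follows that
$$c_{yx}\le \frac{C(u(y)-k_0)^{p-1}}{nD\varepsilon^p}\le \frac{C\,O(y)}{D}.$$
Hence $O(x)=b(x)+\sum_{y\in S}c_{yx}\le b(x)+CF(j_0)/D$, which proves (b).

The same inequalities bound the sum of $|c_{xy}|$ over the pairs meeting $S$ by a constant. These pairs therefore contribute at most $C\varepsilon$ to $\int|\nabla_nu|^{p-1}d\omega$.

(c) Put $k_l=u^\downarrow(2^lj_0)$ and $r_l=(2^lj_0/n)^{1/d}$. Let $N\ge0$ be least with $2^Nj_0\ge\#\{u>k\}$. Then $k_N\le k$, $2^Nj_0\le n/2$ and $r_N\le C(\varepsilon+|\{u>k\}|^{1/d})$.

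Pairs whose larger value exceeds $k_0$ were treated above. Consider the pairs whose larger value lies in $(k_l,k_{l-1}]$, where $1\le l\le N$. Those whose smaller value is at most $k_l$ contribute at most $\varepsilon\le Cr_l$, by (4). By (4), Hölder's inequality and (a), the rest contribute at most
$$
C(k_{l-1}-k_l)^{1/q}r_l^{d/p}\le Cr_l^{-\kappa/q+d/p}=Cr_l .
$$
Summing over $l$ gives $Cr_N$. ∎

**Proof of Proposition 3.2.** For a node $z$, let $v_s=n\,e^{-sL/(D\varepsilon^2)}\delta_z$. Then $\bar v_s=1$, time $t$ corresponds to $s=R^2$, and
$$
\frac{d}{ds}\overline{v_sf}=-\frac12\int\nabla_nv_s\nabla_nf\,d\omega,\qquad \frac d{ds}\|v_s\|_2^2=-\mathcal E_2(v_s).
$$

*The upper bound.* Let $\varepsilon\le r\le1/2$. Apply Lemma B.1(b) to $(v_s-r^{-d})_+$, and use $v^2\le(v-k)_+^2+2kv$. This gives
$$
\|v_s\|_2^2\le Cr^2\mathcal E_2(v_s)+2r^{-d}.
$$
So $\|v_s\|_2^2$ decays at exponential rate at least $c/r^2$ while it exceeds $4r^{-d}$. It falls from $n$ to $4\varepsilon^{-d}$ in time $O(\varepsilon^2\log n)$, and from $4r^{-d}$ to $4(2r)^{-d}$ in time $O(r^2)$.

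Thus $\|v_s\|_2^2\le Cs^{-d/2}$ for $C\varepsilon^2\log n\le s\le1$, uniformly in $z$. The semigroup property and Cauchy–Schwarz give $v_{2s}\le Cs^{-d/2}$, which proves the first assertion.

*The limiting equation.* Take $z=z_i$. Let $\pi^n_s$ be the image of the probability measure $v_{sR^2}/n$ under $x\mapsto(x-z)/R$. For fixed $0<s_0<s\le1$, set $f_n=R^d\int_{s_0}^sv_{\tau R^2}\,d\tau$. The bounds above give
$$
f_n\le Cs_0^{-d/2},\qquad R^{2-d}\mathcal E_2(f_n)\le Cs_0^{-d/2}(s-s_0).
$$
For $\varphi\in C_c^\infty$,
$$
\pi_s^n(\varphi)-\pi^n_{s_0}(\varphi)=-\tfrac12R^{2-d}\int\nabla_nf_n\nabla_n\varphi_n\,d\omega .
$$
Hence $s\mapsto\pi^n_s(\varphi)$ is equicontinuous away from $0$. Along a subsequence, $\pi_s^n$ converges vaguely for all $s\in(0,1]$ to measures $\pi_s$ of mass at most $1$. By Lemma B.2 and (3),
$$
\pi_s(\varphi)-\pi_{s_0}(\varphi)=\frac{\sigma_2\rho_i}2\int_{s_0}^s\pi_\tau(\Delta\varphi)\,d\tau .
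$$

*The initial value.* The nonnegative function $G=\frac12\int_0^{sR^2}v_\tau\,d\tau$ solves (1) with exponent $2$ and source $\delta_z-v_{sR^2}/n$. Its mean is $sR^2/2$. So for $k=\sqrt s\,R^{2-d}$ we have $|\{G>k\}|\le\sqrt s\,R^d$.

Test with $\varphi_n$. Use Proposition 3.1(c) on the pairs meeting $\{G>k\}$, and (4) with Cauchy–Schwarz on the others. We obtain
$$
|\pi_s^n(\varphi)-\varphi(0)|\le C_\varphi\big(\varepsilon/R+s^{1/(2d)}+s^{1/4}\big).
$$
Thus $\pi_s\to\delta_0$ as $s\to0$. Taking Fourier transforms in the limiting equation gives $\pi_1=g_i\,dy$. This limit has mass $1$ and does not depend on the subsequence, so the whole sequence converges weakly. ∎

### B.3 Proofs of the tail and mean estimates

**Proof of Proposition 3.3.** Here $\kappa>0$. Summing Proposition 3.1(a) dyadically gives
$$u^\downarrow(j)\le C(j/n)^{-\kappa/d}\qquad\text{for }j\ge j_0.$$
For diffused labels, $F(j)\le Cj/(nR^d)$, and the same sum gives $u^\downarrow(j_0)\le CR^{-\kappa}$. In both cases Proposition 3.1(b) yields $u\le C\ell^{-\kappa}$ on $V'$.

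These bounds and their counterparts for $-u$ imply the upper tail estimate. Indeed, the first covers superlevel sets with more than $j_0$ nodes. If a smaller one meets $V'$, then $k\le C\varepsilon^{-\kappa}$, so $j_0/n\le Ck^{-d/\kappa}$.

For the lower estimate, define
$$
\varphi_r(x)=\min\big\{1,\ (2-\operatorname{dist}(x,\operatorname{supp}\mu)/r)_+\big\}.
$$
Fix $r_0>0$ so small that $\psi=\varphi_{r_0}$ vanishes near $\operatorname{supp}\nu$. For $r\le r_0$, let $f=\varphi_r$ on $\{u\ge-k\}$ and $f=\psi$ elsewhere. Then $\varphi_r\le f\le\psi$. Consequently $\langle b,f\rangle\ge1/2$ whenever $r\ge M\ell$ for a large constant $M$. For diffused labels this uses Proposition 3.2.

Consider a pair with $u(y)\ge u(x)$. If $u(y)<-k$, then $\nabla_nf=\nabla_n\psi$. Otherwise $\nabla_nf\le\nabla_n\varphi_r$. So (1) gives
$$
\tfrac12\le\int_{\max(u(x),u(y))\ge-k}|\nabla_nu|^{p-1}|\nabla_n\varphi_r|\,d\omega+C\int_{\max(u(x),u(y))<-k}|\nabla_nu|^{p-1}d\omega .
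$$
Split the first integral into three groups: pairs meeting $\{u>k\}$, pairs with both values in $[-k,k]$, and pairs crossing the level $-k$. For $k$ above a fixed constant, Proposition 3.1(c), (4) and the upper tail estimate give
$$
\tfrac12\le\frac Cr\big(\varepsilon+|\{u>k\}|^{1/d}\big)+Ck^{1/q}r^{d/p-1}+C\big(\varepsilon+k^{-1/\kappa}\big).
$$
Choose $r=(\delta/k)^{1/\kappa}$ with $\delta$ a small constant. The middle term becomes $C\delta^{1/q}$. If $k_1\le k\le c\ell^{-\kappa}$, with $k_1$ large and $c$ small, then $M\ell\le r\le r_0$. All terms not involving $|\{u>k\}|$ then total at most $1/4$.

Hence $|\{u>k\}|\ge cr^d\ge c'k^{-d/\kappa}$. Monotonicity covers $k<k_1$, and exchanging $\mu$ with $\nu$ gives the negative tail. ∎

**Proof of Proposition 3.4.** By Proposition 3.3,
$$
\frac1n\sum_{V'}|u|\le\int_0^{C\ell^{-\kappa}}\min\{1,Ck^{-d/\kappa}\}\,dk\le C\beta .\tag{5}
$$

(a) All neighbors of $z_i$ lie in $V'$, where $|u|\le C\varepsilon^{-\kappa}$. The equation $\sum_yc_{z_iy}=a_i$ is monotone in each neighboring value. Therefore
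$$
\Big|u(z_i)-\operatorname{sgn}(a_i)\Big(\frac{|a_i|\,nD\varepsilon^p}{2\deg z_i}\Big)^{1/(p-1)}\Big|\le C\varepsilon^{-\kappa}.
$$
Divide by $n$, sum over $i$, and use (5) together with $\varepsilon^{-\kappa}/n=\varepsilon^{d-\kappa}/D\le\beta$.

(b) The first assertion is (5). Now let $p<p_c$, so that $\kappa>d$, and put $H=R^{-\kappa}$. Then $H^{p-1}=R^{p-d}$ and $H^{-d/\kappa}=R^d$.

*Step 1: the profile at each label.* We have $|u|\le CH$, and so $\mathcal E_p(u)=\langle b,u\rangle\le CH$. By Lemma B.2, along a subsequence,
$$H^{-1}u(z_i+R\,\cdot)\to U_i\quad\text{in }L^p_{\rm loc}\text{ for every }i.$$
Each $U_i$ has gradient in $L^p$. By Proposition 3.3, each set $\{|U_i|>k\}$ has finite volume. As $p<d$, it follows that $U_i$ lies in the closure $\dot W^{1,p}$ of $C_c^\infty(\mathbb R^d)$.

On that space define the strictly convex functionals
$$
I_i(U)=\frac{\sigma_p\rho_i^2}{p}\int|\nabla U|^p-a_i\int g_iU .
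$$
The density bound and weak convergence in Proposition 3.2, together with $|u|\le CH$, give $H^{-1}\langle b,u\rangle\to\sum_ia_i\int g_iU_i$. Let
$$
B_M=\bigcup_iB(z_i,MR),\qquad e(M)=\limsup_n H^{-1}\mathcal E_p(u;\Omega\setminus B_M).
$$
Since $u$ minimizes $\frac1p\mathcal E_p-\langle b,\cdot\rangle$, we may compare it with $H\sum_i\varphi^i((x-z_i)/R)$ for any $\varphi^i\in C_c^\infty$. Apply Lemma B.2 to both sides and let $M\to\infty$:
$$
\sum_iI_i(U_i)+\frac1p\lim_{M\to\infty}e(M)\le\sum_iI_i(\varphi^i).
$$
By density, each $U_i$ minimizes $I_i$, and $e(M)\to0$.

The minimizers are explicit. Let $\gamma$ be the standard Gaussian measure and put
$$
\Gamma(y)=\int_{|y|}^\infty\Big(\frac{\gamma(B(0,r))}{\operatorname{area}\partial B(0,r)}\Big)^{1/(p-1)}dr .
$$
Then $-\Delta_p\Gamma=\gamma$ and $\Gamma(y)\asymp(1+|y|)^{-\kappa}$, so $0<\int\Gamma<\infty$. With $\theta_i=(\sigma_2\rho_i)^{1/2}$, scaling gives
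$$
U_i(y)=\operatorname{sgn}(a_i)\Big(\frac{|a_i|}{\sigma_p\rho_i^2}\Big)^{1/(p-1)}\theta_i^{-\kappa}\,\Gamma(y/\theta_i).
$$
Consequently,
$$
\sum_i\rho_i\int U_i=c_*\Sigma(\alpha),\qquad c_*=\sigma_p^{-1/(p-1)}\sigma_2^{(d-\kappa)/2}\int\Gamma .\tag{6}
$$

*Step 2: the remaining nodes.* Fix $\delta>0$. By Proposition 3.3, the nodes with $|u|\le\delta H$ contribute to $\|u\|_1$ at most
$$
C\int_0^{\delta H}k^{-d/\kappa}\,dk=C'\delta^{1-d/\kappa}HR^d .
$$
For the other nodes, take a cutoff $0\le\zeta\le1$ that vanishes on $B_M$, equals $1$ outside $B_{2M}$, and has Lipschitz constant at most $1/(MR)$. Put
$$f=\zeta\min\{(|u|-\delta H/2)_+,\ \delta H/2\}.$$
The second factor is supported on a set of measure at most $C_\delta R^d$. Thus
$$
\mathcal E_p(f)\le C\mathcal E_p(u;\Omega\setminus B_M)+C_\delta M^{-p}H .
$$
Lemma B.1(b) gives $\|f\|_p^p\le C_\delta R^p\mathcal E_p(f)$. Hence
$$
\limsup_nR^{-d}\,\big|\{|u|>\delta H\}\setminus B_{2M}\big|\le C_\delta\big(e(M)+M^{-p}\big).
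$$
On this set $|u|\le CH$.

*Step 3: the mean.* By (3), the nodes of $B_{2M}$ contribute
$$HR^d\Big(\sum_i\rho_i\int_{B(0,2M)}U_i+o(1)\Big)$$
to $\bar u$. Combine this with Step 2. Let $n\to\infty$, then $M\to\infty$, and finally $\delta\to0$. By (6),
$$\bar u/(HR^d)\to c_*\Sigma(\alpha).$$
The limit does not depend on the subsequence, and $HR^d=R^{d-\kappa}$. ∎
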